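# AN ITERATED LOGARITHM BARRIER FOR MINIMUM DISTANCE ESTIMATION OF A ROUGH REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

Millar (1982) proved that minimum distance estimators of a general regression function are asymptotically normal when the minimization is confined to a slowly growing sieve. We study shift models with a continuous regression function $g$ whose values lie inside a known compact interval. For analytic error densities with nonvanishing Fourier transform, the estimator with no sieve is asymptotically normal if and only if $g$ has infinite Dirichlet energy on every interval. For normal errors and normal weight, and for $g$ of exact Hölder order $\beta\in(0,1)$, the remainder in Millar's expansion is asymptotic to an explicit constant times $(\operatorname{artanh}\beta/\log\log n)^{1/4}$. No estimator with values in the model does better. Under the same assumptions we find the exact exponent with which Millar's metric controls each even moment of the error.

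*Key words and phrases.* Minimum distance estimation, nonparametric regression, lower bound, rough function, Abel–Gontcharoff polynomial, Newton polygon.

## 1. Introduction.

Let $K$ be a compact interval, let $F$ be a known distribution function, and let $g$ map $[0,1]$ into $K$. Replace $g$ on each cell $((i-1)/n,i/n]$ by its average $\theta_{ni}$, and call the resulting step function $g_n$. One observes independent variables $X_{n1},\dots,X_{nn}$ with distribution functions $F(t-\theta_{ni})$. Millar (1982) estimates $g$ by fitting

$$Fh(s,t)=\int_0^sF(t-h(u))\,du\qquad\text{to}\qquad \hat F_n(s,t)=n^{-1}\sum_{i\le ns}I\{X_{ni}\le t\}$$

in the norm $|\cdot|_m$ of $L^2(ds\,dm)$, where $m$ is a probability on the line.

Two of his results concern us. First, the minimizer $\hat g_n$ is $\sqrt n$ consistent in the metric $d_F(h,h')=|Fh-Fh'|_m$, which induces convergence in measure (his Propositions 3.6 and 5.6). Second, if $h$ is restricted to a suitable sieve, then

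$$n^{1/2}(F\hat g_n-Fg_n)=\pi W_n+o_p(1),\qquad W_n=n^{1/2}(\hat F_n-Fg_n),\tag{1.1}$$

where $\pi$ projects onto the tangent space at $g$ (his Proposition 6.9). We ask when the sieve can be removed, how small the remainder in (1.1) can be made, and how much consistency in $d_F$ says about $\hat g_n-g$.

*Removing the sieve.* Under hypothesis (2.1), the unrestricted minimizer is asymptotically normal exactly when $g$ belongs to the Sobolev space $H^1$ on no interval. In that case $\pi$ is the identity. Thus normality holds at a Brownian path and fails at a straight line.

*The remainder.* Let $F$ and $m$ be standard normal. Suppose that the oscillation of $g$ on every short interval of length $\delta$ is $\delta^\beta$ up to logarithmic factors, where $0<\beta<1$. Our main result is that the squared remainder in (1.1), for the unrestricted minimizer, is

$$(1+o_p(1))\left(\frac{\operatorname{artanh}\beta}{12\pi^3\log\log n}\right)^{1/2}\int_0^1(1-u)e^{-g(u)^2/4}\,du.\tag{1.2}$$

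(Here $\pi$ is the number.) The same expression is a lower bound for every estimator with values in $K$, whatever sieve or penalty it uses.

*The metric.* Under the same assumptions, the largest value of $\int(1-u)(h-g)^{2l}du$ subject to $d_F(h,g)\le D$ is $D^{1-\Lambda^{-l}+o(1)}$, where $\Lambda=(1+\beta)/(1-\beta)$. This suggests the source of (1.2). At $D=n^{-1/2}$, the excess factor $D^{-\Lambda^{-l}}$ becomes bounded when $2l$ reaches $\log\log n/\operatorname{artanh}\beta$. We show that this is, asymptotically, the number of Hermite components of the noise that the model can fit.

The closest earlier work is Millar (1982, 1984); for parametric problems see Pollard (1980) and Koul and DeWet (1983). These papers work under conditions that make the model locally linear. Limits given by projection onto a cone go back to Chernoff (1954). Fang and Santos (2019) treat such projections in Hilbert space, and Le, Pham, Rinaldo and Ho (2026) treat nonlinear tangent sets of finite mixtures. Our inequalities for $d_F$ are relatives of the inverse bounds for finite mixtures of Chen (1995) and Heinrich and Kahn (2015). We know of no earlier result resembling (1.2) or the exponents $1-\Lambda^{-l}$.

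Several ideas in the proofs are borrowed. Convexification by rapid oscillation is that of Young (1969). The principle that roughness passes smallness from one coefficient to the next is due to Norris (1986), with pathwise forms in Hairer and Pillai (2013) and Friz and Shekhar (2013). We need a one-sided version with sharp exponents at all orders, and use the Wiman–Valiron device of weighting coefficients so that one term dominates (Hayman, 1974). The matching construction uses the iterated integrals of Gontcharoff (1930).

Section 2 describes the model. Sections 3 and 4 state the results, and Section 5 gives examples. Sections 6–10 contain the proofs.

## 2. The model.

The following is assumed throughout.

**(2.1) ASSUMPTION.** *The density $f$ of $F$ has a bounded holomorphic extension to a strip about the real axis, and its Fourier transform has no zeros. The probability $m$ has support $\mathbb R$. The function $g$ is continuous, with values in the interior of $K$.*

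Normal, logistic and Cauchy errors qualify. The *normal model* is the case in which $F$ and $m$ are both standard normal. We write $\Phi,\phi$ for the standard normal distribution function and density.

Let $\Gamma$ be the set of measurable maps from $[0,1]$ to $K$, and let $\Gamma_n$ consist of those constant on the $n$ cells. Put $H=L^2(m)$, with norm $\|\cdot\|$, and $L_m=L^2([0,1];H)$, with norm $|\cdot|_m$. If $\Psi(\theta)=F(\cdot-\theta)\in H$, then $Fh(s)=\int_0^s\Psi(h(u))du$. Positive constants $c,C$ may change from line to line.

From now on $\hat g_n$ is any measurable minimizer of $|\hat F_n-Fh|_m$ over all of $\Gamma_n$. Thus $Z_n=n^{1/2}(F\hat g_n-Fg_n)$ is a point nearest to $W_n$ in

$$\mathcal M_n=\{n^{1/2}(Fh-Fg_n):h\in\Gamma_n\}.$$

The operator $\pi$ is the orthogonal projection onto the closure of the set of functions $s\mapsto\int_0^sh(u)\Psi'(g(u))du$, $h\in L^2[0,1]$.

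To each $R\in L_m$ attach

$$Y(u)=\int_u^1R(s)\,ds,\qquad y(u,\theta)=\langle Y(u),\Psi(\theta)\rangle.\tag{2.2}$$

By Fubini's theorem,

$$\langle R,Fh\rangle_m=\int_0^1y(u,h(u))\,du.\tag{2.3}$$

The *gap* of $R$ at $h_0\in\Gamma$ is

$$G(R;h_0)=\sup_{h\in\Gamma}\langle R,Fh-Fh_0\rangle_m=\int_0^1\Big\{\max_{\theta\in K}y(u,\theta)-y(u,h_0(u))\Big\}du.\tag{2.4}$$

Let $\zeta_\theta(t)=I\{X\le t\}-F(t-\theta)$, where $X$ has distribution function $F(\cdot-\theta)$. The process $W_n$ is uniformly within $n^{-1/2}$ of $n^{-1/2}\sum_{i\le ns}\zeta_{\theta_{ni}}$, a sum of independent terms. By Millar's Proposition 5.3(a), it converges in law in $L_m$ to the centered Gaussian element $W$ with

$$E\langle R,W\rangle_m^2=\int_0^1E\langle Y(u),\zeta_{g(u)}\rangle^2du.\tag{2.5}$$

**(2.6) LEMMA.** *Every point of the closed convex hull $\mathcal C_n$ of $\{n^{1/2}(Fh-Fg_n):h\in\Gamma\}$ is within $Cn^{-1/6}$ of $\mathcal M_n$. Consequently*

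$$|Z_n-W_n|_m=\sup_{|R|_m\le1}\{\langle R,W_n\rangle_m-n^{1/2}G(R;g_n)\}+O(n^{-1/6}).\tag{2.7}$$

PROOF. A convex combination of functions $Fh$ has the form $\int_0^s\int\Psi\,d\mu_u\,du$, with probabilities $\mu_u$ on $K$. Group the cells into consecutive blocks, each containing of the order of $n^{1/3}$ cells. In a block of $b$ cells, let $q$ be the quantile function of the average of $\mu_u$ over the block. Give its $i$th cell the value $q((i-U)/b)$, where $U$ is uniform on $(0,1)$ and independent between blocks.

The error in the integral over a block has mean zero. Its norm is at most $C/n$, because $\Psi$ is Lipschitz and $q$ is bounded and monotone. At the end of any block the accumulated error therefore has root mean square $O(n^{-2/3})$. An incomplete block adds $O(n^{-2/3})$. Hence some realization has error $O(n^{-2/3})$ in $L_m$, which proves the first assertion. The supremum in (2.7) is the distance from $W_n$ to $\mathcal C_n$. ∎

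## 3. Asymptotic normality and its rate.

Call $g$ *nowhere $H^1$* if there is no nondegenerate interval on which it is absolutely continuous with square integrable derivative.

**(3.1) PROPOSITION.** *Under (2.1), the following are equivalent.*

(a) *$g$ is nowhere $H^1$.*

(b) *$\pi$ is the identity of $L_m$.*

(c) *$Z_n=W_n+o_p(1)$.*

(d) *$Z_n$ converges in law to some Gaussian distribution on $L_m$, possibly degenerate.*

Let $0<\beta<1$. We say that $g$ is *Hölder of order $\beta$*, with constant $M>0$, if $|g(u)-g(v)|\le M|u-v|^\beta$. We say that it has *exact order $\beta$* if, for some $c_1\ge1$ and every interval $I\subset[0,1]$ of sufficiently small length $\delta$,

$$\delta^\beta(\log1/\delta)^{-c_1}\le\operatorname{osc}_Ig\le\delta^\beta(\log1/\delta)^{c_1}.\tag{3.2}$$

A function satisfying (3.2) has unbounded variation on every interval, so it is nowhere $H^1$. Put

$$\Lambda=\frac{1+\beta}{1-\beta},\qquad J_n=\frac{2\log\log n}{\log\Lambda}=\frac{\log\log n}{\operatorname{artanh}\beta},\qquad \nu(g)=\frac1{\sqrt{12\pi^3}}\int_0^1(1-u)e^{-g(u)^2/4}du.\tag{3.3}$$

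**(3.4) PROPOSITION.** *Assume the normal model.*

(a) *Let $g$ be Hölder of order $\beta$, or of exact order $\beta$. Let $\tilde g_n$ be any estimators with values in $\Gamma$, and put $\tilde Z_n=n^{1/2}(F\tilde g_n-Fg_n)$. Then*

$$J_n^{1/2}|\tilde Z_n-W_n|_m^2\ge\nu(g)-o_p(1).$$

*Moreover, for any couplings of $\tilde Z_n$ with $W$,*

$$\liminf_nJ_n^{1/2}E|\tilde Z_n-W|_m^2\ge\nu(g).$$

(b) *If $g$ has exact order $\beta$, then in probability*

$$J_n^{1/2}|Z_n-W_n|_m^2\to\nu(g).$$

For $g$ of exact order we have $\pi W_n=W_n$, so (b) is (1.2). The second part of (a) concerns laws alone. It says that no estimator with values in $\Gamma$ approaches Millar's limit law faster than $(\log\log n)^{-1/4}$ in quadratic Wasserstein distance.

## 4. The strength of the metric.

Fix an integer $l\ge1$ and put

$$V_l(h)=\int_0^1(1-u)(h(u)-g(u))^{2l}du.$$

The weight allows for the fact that $h(u)$ affects $Fh(s)$ only for $s\ge u$.

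**(4.1) PROPOSITION.** *Assume the normal model.*

(a) *Let $g$ be Hölder of order $\beta$ with constant $M$. There is a constant $C$ such that, for all small $D>0$,*

$$V_l(h)\le CD^{1-\Lambda^{-l}}$$

*whenever $h,g^*\in\Gamma$, $\sup|g^*-g|\le MD^{\beta/(1+\beta)}$ and $d_F(h,g^*)\le D$.*

(b) *If $g$ has exact order $\beta$, then as $D\downarrow0$,*

$$\sup\{V_l(h):h\in\Gamma,\ d_F(h,g)\le D\}=D^{1-\Lambda^{-l}+o(1)}.$$

Taking $g^*=g_n$ in (a) shows that every $\Gamma$-valued estimator that is $\sqrt n$ consistent in $d_F$ satisfies

$$V_l(\tilde g_n)=O_p\big(n^{-(1-\Lambda^{-l})/2}\big).$$

This applies to $\hat g_n$, which has no smoothing parameter.

## 5. Examples.

In each example $K$ is large enough to contain the range of $g$ in its interior.

EXAMPLE 5.A. Almost every Brownian path has exact order $1/2$, by Lévy's modulus of continuity and the modulus of nondifferentiability of Csörgő and Révész (1979). Here $\Lambda=3$, and the exponents in (4.1) are $2/3,\ 8/9,\ 26/27,\dots$.

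EXAMPLE 5.B. For any $\beta\in(0,1)$ and sufficiently large $b$, the Weierstrass function $\sum_kb^{-k\beta}\sin(b^ku)$ has exact order $\beta$ (Falconer, 1990, Chapter 11).

EXAMPLE 5.C. Let $q_1,q_2,\dots$ be dense in $[0,1]$, and let $g$ be an indefinite integral of $\sum_k2^{-k}|u-q_k|^{-1/2}$. This function is increasing, absolutely continuous and nowhere $H^1$, so $Z_n$ is asymptotically normal. Replacing $g$ by its chord on any one interval destroys asymptotic normality.

## 6. Proof of (3.1).

(a) ⇒ (b). Let $R$ be orthogonal to the range of $\pi$. By Fubini's theorem and continuity, $\partial_\theta y(u,g(u))=0$ for all $u$.

Suppose that $\partial_\theta^jy(u,g(u))$ vanishes identically but $\partial_\theta^{j+1}y(u,g(u))$ does not. There is then an interval $I$ with $|\partial_\theta^{j+1}y|\ge c$ on $I\times g(I)$. For $u<v$ in $I$, the mean value theorem gives

$$c|g(v)-g(u)|\le|\partial_\theta^jy(u,g(v))|=|\partial_\theta^jy(u,g(v))-\partial_\theta^jy(v,g(v))|\le C\int_u^v\|R(s)\|ds.$$

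This contradicts (a). Hence all derivatives of the analytic function $y(u,\cdot)$ vanish at $g(u)$, and $\int f(t-\theta)Y(u,t)m(dt)=0$ for all real $\theta$. Taking Fourier transforms gives $Y(u)=0$. Thus $R=0$.

(b) ⇒ (c). Let $h$ be continuous, with cell averages $h_n$. For large $n$ we have $g_n+n^{-1/2}h_n\in\Gamma_n$, and the corresponding point of $\mathcal M_n$ converges to $\int_0^sh\Psi'(g)du$. These limits are dense by (b). The functions $\operatorname{dist}(\cdot,\mathcal M_n)$ are 1-Lipschitz, so they tend to zero uniformly on compact sets. Tightness of $W_n$ gives (c).

(c) ⇒ (d) is immediate.

(d) ⇒ (a). We need two preliminary facts. First, $W$ has full support. Indeed, suppose (2.5) vanishes. Since $f>0$ almost everywhere, $x\mapsto\int_{[x,\infty)}Y(u,t)m(dt)$ is constant for almost every $u$, and so $R=0$.

Second, the functions $\langle\xi,\Psi'(\cdot)\rangle$, $\xi\in H$, are dense in $C^1(K)$. A functional annihilating them is a compactly supported distribution whose convolution with $f$ vanishes, and it is zero by (2.1). Approximating $1$ and $\theta$, we find $\xi_0,\xi_1$ such that, on $K$, the function $w=\langle\xi_0,\Psi'\rangle$ is positive and $q=\langle\xi_1,\Psi'\rangle/w$ has positive derivative.

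Now suppose $g$ is $H^1$ on an open interval $I\subset(0,1)$. Take a smooth, nonzero $\chi\ge0$ with compact support in $I$, and set

$$Y(u)=\chi(u)\{q(g(u))\xi_0-\xi_1\},\qquad R=-Y'\in L_m.$$

Then $\partial_\theta y=\chi(u)w(\theta)\{q(g(u))-q(\theta)\}$. Where $\chi(u)>0$, the unique maximum of $y(u,\cdot)$ on $K$ is at $g(u)$. Also

$$G(R;g_n)\le C\int\chi\,(g_n-g)^2du=O(n^{-1}).$$

Thus $\langle R,Z_n\rangle_m\le Cn^{-1/2}$. If $Z_n$ has a Gaussian limit $Z$, then $\langle R,Z\rangle_m$ is normal and nonpositive, hence constant.

Let $h_0$ be identically equal to an endpoint of $K$, and put $x_0=Fh_0-Fg$. Then $\langle R,x_0\rangle_m<0$. Since $Fh_0-Fg_n\in\mathcal C_n$, Lemma (2.6) gives $\operatorname{dist}(x_0,\mathcal M_n)\to0$. Therefore

$$|Z_n-x|_m\le2|W_n-x|_m+o(1)\qquad\text{for }x=0\text{ and }x=x_0.$$

As $W$ has full support, both points belong to the support of $Z$. This contradicts the constancy of $\langle R,Z\rangle_m$. ∎

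## 7. Hermite coordinates.

The normal model is assumed from here on. Fourier inversion gives $\|\Psi^{(j)}(\theta)\|\le j!$ for $j\ge1$.

Let $\tau=3^{-1/2}$, and choose $c_0>0$ so that $(c_0\phi)^2dm$ is the $N(0,\tau^2)$ law. If $H_j$ are the monic Hermite polynomials for the weight $\phi$, then

$$e_j(t)=-c_0\phi(t)H_j(t/\tau)/\sqrt{j!},\qquad j\ge0,$$

is an orthonormal basis of $H$. The Hermite generating function gives

$$\langle\xi,\Psi'(\theta)\rangle=w(\theta)\,\mathcal B\xi(\theta),\qquad w(\theta)=\frac{e^{-\theta^2/3}}{c_0},\qquad\mathcal B\xi(\theta)=\sum_j\langle\xi,e_j\rangle\frac{(\tau\theta)^j}{\sqrt{j!}}.\tag{7.1}$$

Let $P_J$ project onto the span of $e_0,\dots,e_{J-1}$, and let $P_J^\perp$ be the complementary projection. Both act on $L_m$ pointwise in $s$. By Schwarz's inequality, for complex $\theta$ within distance 1 of $K$,

$$|\mathcal BP_J^\perp\xi(\theta)|\le C^{J+1}(J!)^{-1/2}\|\xi\|.\tag{7.2}$$

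A polynomial $q$ of degree at most $N$, where $N\ge1$, has coefficients bounded by $C^N\sup_K|q|$. Hence $q=\mathcal B\xi$ for a unique $\xi$, and

$$\|\xi\|\le C^N(N!)^{1/2}\sup_K|q|.\tag{7.3}$$

**(7.4) LEMMA.** *As $J\to\infty$, $J^{1/2}E|P_J^\perp W|_m^2\to\nu(g)$. If $g$ is Hölder of some order, and $J\to\infty$ with $J=O(\log n)$, then $J^{1/2}|P_J^\perp W_n|_m^2\to\nu(g)$ in probability.*

PROOF. Put

$$t_J=E|P_J^\perp W|_m^2=\int_0^1(1-u)E\|P_J^\perp\zeta_{g(u)}\|^2du.$$

Let $U,U'$ be independent $N(0,\tau^2)$ variables, independent of $\zeta_\theta$. Set $U_\rho=\rho U+(1-\rho^2)^{1/2}U'$ and $\bar\zeta=\zeta_\theta/(c_0\phi)$. Mehler's formula gives

$$\sum_j(1-\rho^j)E\langle\zeta_\theta,e_j\rangle^2=\tfrac12E\{\bar\zeta(U)-\bar\zeta(U_\rho)\}^2.$$

We have $|\zeta_\theta|\le1$ and $E\{\zeta_\theta(t)-\zeta_\theta(t')\}^2=q(1-q)$, where $q=|\Phi(t-\theta)-\Phi(t'-\theta)|$. It follows that

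$$\frac{E\{\bar\zeta(t)-\bar\zeta(t')\}^2}{|t-t'|}\to\frac{\phi(t-\theta)}{(c_0\phi(t))^2}\qquad(t'\to t),$$

and that the ratio is at most $C(e^{1.1t^2}+e^{1.1t'^2})$. The variable $e^{1.1U^2}$ has a moment of order $4/3$. So uniform integrability gives, as $\rho\uparrow1$,

$$(1-\rho)^{-1/2}\sum_j(1-\rho^j)E\langle\zeta_\theta,e_j\rangle^2\to\frac\tau{\sqrt\pi}\int\phi(t-\theta)\phi(t)dt=\frac{\tau e^{-\theta^2/4}}{2\pi},$$

boundedly in $\theta$. Integrating in $u$ and summing by parts, we get

$$\sum_{J\ge1}\rho^{J-1}t_J\sim\sqrt\pi\,\nu(g)(1-\rho)^{-1/2}.$$

Since $t_J$ is monotone, the Tauberian theorem for power series (Feller, 1971, XIII.5, Theorem 5) gives $t_J\sim\nu(g)J^{-1/2}$.

For the second assertion we may replace $W_n$ by its centered version. The function $E\|P_J^\perp\zeta_\theta\|^2$ is Lipschitz in $\theta$, uniformly in $J$, because it is the mean of a function of two $N(\theta,1)$ variables that is bounded by 1. Hence $E|P_J^\perp W_n|_m^2=t_J+O(n^{-c})$.

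Let $\Sigma$ be the covariance operator of $P_J^\perp W_n$. By independence,

$$\operatorname{Var}|P_J^\perp W_n|_m^2\le n^{-1}+2\operatorname{tr}\Sigma^2\le n^{-1}+2\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma.$$

To bound the operator norm, let $E\psi(X)=0$ and $E\psi(X)^2\le1$, and put $k(t)=E\psi(X)\zeta_\theta(t)$. Then $|k|\le1$ and $k'=\psi\phi(\cdot-\theta)$, so

$$\sum_jj\langle k,e_j\rangle^2=\tau^2\int(k'(t)+tk(t))^2m(dt)\le4\tau^2.$$

Taking the supremum over $\psi$ gives $E\langle P_J^\perp\xi,\zeta_\theta\rangle^2\le C\|\xi\|^2/J$. Apply this with $\xi=Y(i/n)$ and average over $i$ to obtain $\|\Sigma\|_{\rm op}\le C/J$. The variance is thus $O(J^{-3/2})=o(t_J^2)$. ∎

## 8. Functionals with a small gap.

**8.A. Construction.** Let $g$ be Hölder of order $\beta$ with constant $M$. Fix $\lambda\in(1,\Lambda]$ and put $p=2/(\lambda-1)$. Then $p\ge1/\beta-1$, with equality exactly when $\lambda=\Lambda$. For $0<a\le1/2$ set $a_i=a^{\lambda^{i-1}}$, so that

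$$\prod_{k<i}a_k^2=a^{-p}a_i^p.\tag{8.1}$$

Let $b_i$ be the piecewise linear interpolant of $g$ on a uniform grid with mesh between $a_i^{1/\beta}/2$ and $a_i^{1/\beta}$. It takes values in $K$, and

$$|b_i-g|\le Ma_i,\qquad|b_i'|\le2Ma_i^{1-1/\beta}.$$

Let $Q_0$ be continuous on $[0,1]\times K$ and absolutely continuous in $u$. Suppose that, for some $\kappa>0$ and $\sigma\in L^2[0,1]$,

$$Q_0(1,\cdot)=0,\qquad-\kappa\le Q_0\le0,\qquad|\partial_uQ_0|\le\kappa\sigma(u).$$

Integrate twice from each interpolant in turn:

$$Q_{2i-1}(u,\theta)=\int_{b_i(u)}^\theta Q_{2i-2}(u,x)dx,\qquad Q_{2i}(u,\theta)=\int_{b_i(u)}^\theta Q_{2i-1}(u,x)dx.$$

**(8.2) LEMMA.** *Let $N=2l-1$. The following hold for $\theta\in K$, with constants depending only on $K,M,\beta,\lambda$.*

(a) *If $\partial_\theta y=wQ_N$, then*

$$c|Q_{2l}(u,\theta)|\le y(u,b_l(u))-y(u,\theta)\le C|Q_{2l}(u,\theta)|.$$

(b) *If $|\theta-g(u)|\le Ma_l$, then $|Q_{2l}(u,\theta)|\le C^l\kappa a^{-p}a_l^{p+2}$.*

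(c) *For almost every $u$,*

$$|\partial_uQ_N(u,\theta)|\le\frac{C^l\kappa}{N!}\Big\{\sigma(u)+a^{-p}\sum_{i=1}^lN^{2i}a_i^{p+1-1/\beta}\Big\}.$$

PROOF. By induction $Q_{2i}\le0$. Thus $Q_N(u,\cdot)$ is nonincreasing and vanishes at $b_l(u)$. Since $w$ is bounded above and away from zero on $K$, (a) follows.

The intervals $I_i=K\cap[g(u)-Ma_i,g(u)+Ma_i]$ decrease, and $b_i(u)\in I_i$. Hence

$$\sup_{I_i}|Q_{2i}(u,\cdot)|\le\kappa\prod_{k\le i}(2Ma_k)^2.\tag{8.3}$$

With (8.1), this proves (b).

For (c), consider $k$ successive integrations, from base points $x_1,\dots,x_k\in K$, of a function bounded by 1. By induction on $k$, the result is bounded at $\theta$ by

$$\frac1{k!}\Big(|\theta-x_k|+\sum_{i<k}|x_{i+1}-x_i|\Big)^k.$$

This is Gontcharoff's inequality. For our base points it is at most $C^k/k!$, since $\sum a_i\le C$.

Now differentiate $Q_N$ in $u$. One term is the $N$-fold integral of $\partial_uQ_0$, which is bounded by $C^N\kappa\sigma(u)/N!$. The others come from the moving limits of integration. At even steps these vanish, because $Q_{2i-1}(u,b_i(u))=0$. Step $2i-1$ contributes $-b_i'(u)Q_{2i-2}(u,b_i(u))$. By (8.1) and (8.3), this has modulus at most $C^i\kappa a^{-p}a_i^{p+1-1/\beta}$. The remaining integrations multiply it by at most $C^N/(N-2i+1)!\le C^NN^{2i}/N!$. Summing over $i$ gives (c). ∎

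**8.B. The converse.** Define

$$\gamma_{2i}=\Lambda^{-i},\qquad\gamma_{2i+1}=\frac{\gamma_{2i}+\gamma_{2i+2}}2=\frac{\Lambda^{-i}}{1+\beta}.$$

This sequence is convex and decreasing, and $\gamma_j\ge\Lambda^{-j/2}$. For $R\in L_m$ and $j\ge1$, write

$$y_j(u)=\frac1{j!}\partial_\theta^jy(u,g(u)),\qquad\epsilon_j=\int_0^1|y_j(u)|du.$$

**(8.4) LEMMA.** *Let $g$ have exact order $\beta$. There is a constant $C$ such that, for all small $D>0$, the conditions $|R|_m\le1$ and $G(R;g)\le D$ imply*

$$\epsilon_j\le D^{\gamma_j}\exp\{C(\log\log1/D)^4\}\qquad\text{for every }j\ge1.$$

PROOF. Put $T=\log1/D$, $p=1/\beta-1$ and $\epsilon_0=D$. All $\epsilon_j$ are at most 1. Fix $r_0\in(0,1/4]$ such that $g\pm r_0$ take values in $K$, and set

$$S_j(r)=\sum_{k\ge0,\ k\ne j}2^k\epsilon_kr^{k-j}.$$

*Step 1: an odd coefficient cannot dominate.* Let $j$ be odd. Using $h=g+r\operatorname{sign}y_j$ in (2.4) and expanding $y$ about $g$ gives

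$$\epsilon_j\le S_j(r),\qquad0<r\le r_0.\tag{8.5}$$

*Step 2: a dominating coefficient is small.* We show that, for some constant $c_2$,

$$T^{-c_2}\epsilon_j\le S_j(r)+r^p,\qquad j\ge2,\quad D\le r\le r_0.\tag{8.6}$$

Partition $[0,1]$ into intervals of length $\delta=1/\lceil(T^{2c_1}/r)^{1/\beta}\rceil$. Since $\log1/\delta\le CT$, condition (3.2) shows that, for large $T$, the oscillation of $g$ on each such interval $I$ lies between $4rT^{-4c_1}$ and $r$. On a subinterval of length $\delta T^{-4c_1/\beta}$ it is at most $rT^{-4c_1}$. So for each $u\in I$ there is a subinterval of that length on which $|g-g(u)|\ge rT^{-4c_1}$. With $c_2=4c_1(1+1/\beta)$, we obtain

$$\delta^{-1}\int_I|g(v)-g(u)|dv\ge rT^{-c_2}.$$

For $u,v\in I$, the quantity $\partial_\theta^{j-1}y(u,g(v))/(j-1)!$ differs from $y_{j-1}(v)$ by at most $\int_I\|R\|$. Its Taylor series about $g(u)$ therefore gives

$$|y_j(u)|\,|g(v)-g(u)|\le|y_{j-1}(u)|+|y_{j-1}(v)|+\int_I\|R\|+\sum_{k>j}2^k|y_k(u)|r^{k-j+1}.$$

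Average over $v\in I$, integrate over $u\in[0,1]$, and divide by $r$. The term containing $R$ contributes at most $\delta/r\le r^p$. This proves (8.6).

*Step 3: the Newton polygon.* Put $B=(\log T)^2$ and $N=\lceil2\log T/\log\Lambda+p+4\rceil$. Define

$$v_k=-\log\epsilon_k-Bk^2\quad(0\le k<N),\qquad v_N=-BN^2,$$

allowing the value $+\infty$. Let $\bar v$ be the greatest convex minorant of these points. Then $\bar v(0)=T$ and $\bar v\ge-BN^2$.

Fix $i\ge0$ with $N-2i\ge p+2$, and let $-s$ be the slope of $\bar v$ on $[2i,2i+1]$. We claim that

$$(p+2)s\le\bar v(2i)+CBN^2.\tag{8.7}$$

This is clear if $s<3BN$. Otherwise, let $j$ be the right endpoint of the edge containing $[2i,2i+1]$, so that $\bar v(2i)=v_j+s(j-2i)$. If $j=N$, then (8.7) follows from $N-2i\ge p+2$.

Suppose $j<N$, and put $r=e^{-s+2Bj}$. Then $\epsilon_j>0$, and $r\le r_0$ for large $T$. The edge is a supporting line, so $v_k\ge v_j-s(k-j)$ for all $k\le N$. Taking $k=0$ gives $s\le T+Bj$, whence $r\ge D$. For general $k$ the same inequality reads

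$$\epsilon_kr^{k-j}\le\epsilon_je^{-B(k-j)^2}\quad(k<N),\qquad r^{N-j}\le\epsilon_je^{-B(N-j)^2}.$$

Since $\epsilon_k\le1$ and $r\le1/4$, it follows that

$$S_j(r)\le2^{N+2}e^{-B}\epsilon_j\le\tfrac12T^{-c_2}\epsilon_j.$$

By (8.5), $j$ is even, so $j\ge2i+2$. By (8.6), $\epsilon_j\le2T^{c_2}r^p$, so $v_j\ge ps-CBN^2$. These two facts prove (8.7).

Now $1/(p+2)=\beta/(1+\beta)$. Convexity and (8.7) give

$$\bar v(2i+1)\ge\frac{\bar v(2i)}{1+\beta}-CBN^2,\qquad\bar v(2i+2)\ge\frac{\bar v(2i)}\Lambda-CBN^2.$$

On iteration the errors form a geometric series. Hence $-\log\epsilon_j\ge\bar v(j)\ge\gamma_jT-CBN^2$ for $j\le N-p-2$, and $BN^2=O((\log T)^4)$. For larger $j$ we have $\gamma_jT\le1$, and the bound $\epsilon_j\le1$ suffices. ∎

## 9. Proof of (3.4).

**9.A. The lower bound.** A function of exact order $\beta$ is Hölder of every smaller order, and $\operatorname{artanh}$ is continuous. So it suffices to treat $g$ that is Hölder of order $\beta$.

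Fix $\eta>0$ and put $J=\lceil(1+\eta)J_n\rceil$. We show that, for large $n$,

$$|P_J^\perp(Fh-Fg_n)|_m\le e^{-J}|Fh-Fg_n|_m+n^{-1}\qquad\text{for all }h\in\Gamma.\tag{9.1}$$

Choose $\lambda\in(1,\Lambda)$ with $\log\Lambda/\log\lambda<1+\eta/2$. Let $l$ be the largest integer for which $a=n^{-\beta\lambda^{1-l}}$ is at most $1/\log n$. In the notation of 8.A,

$$a_l=n^{-\beta},\qquad(\log n)^{-\lambda}\le a\le(\log n)^{-1},\qquad l\sim\frac{\log\log n}{\log\lambda}.$$

Thus $a^{-p}\le C^l$, and $N=2l-1$ satisfies $cJ\le N\le(1-c)J$. Also $p+1-1/\beta>0$ and $a_i\le(\log n)^{-ci}$. For large $n$, every summand in (8.2c) is therefore at most 1.

Take $R=P_J^\perp R$ with $|R|_m\le1$, and put $z(u,\cdot)=\mathcal BY(u)$. By (7.2) and Cauchy's estimate,

$$\sup_K|\partial_\theta^N\mathcal BP_J^\perp\xi|\le\kappa_0\|\xi\|,\qquad\kappa_0=C^JN!\,(J!)^{-1/2}.$$

Apply the construction of 8.A to

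$$Q_0(u,\theta)=\partial_\theta^Nz(u,\theta)-\kappa_0\int_u^1\|R(s)\|ds,$$

with $\kappa=2\kappa_0$ and $\sigma=\|R\|$. The difference $Q_N-z$ is a polynomial in $\theta$ of degree at most $N$. Its coefficients are absolutely continuous in $u$ and vanish at $u=1$. Hence $Q_N(u,\cdot)=\mathcal B\int_u^1\tilde R$ for some $\tilde R$. By (7.2), (7.3) and (8.2c),

$$\|\tilde R(u)-R(u)\|\le C^J(N!/J!)^{1/2}(1+\|R(u)\|).$$

Since $J!/N!\ge N^{cJ}$, we get $|\tilde R-R|_m\le e^{-J}$ for large $n$, uniformly in $R$.

Next, $|g_n-g|\le Ma_l$ and $\beta(p+2)>1+\beta$. Parts (a) and (b) of (8.2) give

$$G(\tilde R;g_n)\le C^l\kappa a^{-p}n^{-1-\beta}\le n^{-1}.$$

Consequently $\langle R,Fh-Fg_n\rangle_m\le e^{-J}|Fh-Fg_n|_m+n^{-1}$. The supremum over $R$ gives (9.1).

By (9.1) and the triangle inequality, for every $x\in L_m$,

$$|P_J^\perp x|_m\le(1+e^{-J})|\tilde Z_n-x|_m+e^{-J}|x|_m+n^{-1/2}.$$

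Take $x=W_n$, and then $x=W$, and apply (7.4). Letting $\eta\downarrow0$ proves both assertions of (a).

**9.B. The upper bound.** Let $g$ have exact order $\beta$. Fix $\eta\in(0,1)$, and now put

$$J=\lfloor(1-\eta)J_n\rfloor,\qquad J'=\lfloor(1-\eta/2)J_n\rfloor.$$

With probability tending to one, $|W_n|_m\le n^{1/4}$. On that event the supremum in (2.7) may be restricted to those $R$ with $G(R;g_n)\le n^{-1/4}$. All estimates below are uniform over such $R$ in the unit ball.

For large $n$ we have $G(R;g)\le n^{-1/4}+\sup|g_n-g|\le n^{-\beta/5}$. Also $\gamma_j\ge(\log n)^{-1+\eta/2}$ for $j\le J'$. Lemma (8.4) therefore gives

$$\max_{1\le j\le J'}\epsilon_j\le\epsilon,\qquad\epsilon=\exp\{-(\log n)^{\eta/3}\}.$$

Let $z_k(u)$ be the Taylor coefficients of $\mathcal BY(u)=\partial_\theta y(u,\cdot)/w$ at $g(u)$. The Taylor coefficients of $1/w$ are uniformly bounded on $K$, so $\int|z_k|du\le CJ'^2\epsilon$ for $k<J'$. For every $k$, (7.2) and Cauchy's estimate give $|z_k|\le C^{k+1}(k!)^{-1/2}$, because $\mathcal BP_kY(u)$ has degree below $k$.

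Expanding again about zero and using (7.1), we find

$$|\langle Y(u),e_j\rangle|\le\tau^{-j}(j!)^{1/2}\sum_kC^k|z_k(u)|.$$

It follows that, for large $n$,

$$\int_0^1\|P_JY(u)\|du\le C^{J'}(J!)^{1/2}\{\epsilon+(J'!)^{-1/2}\}\le e^{-J}.\tag{9.2}$$

Let $\bar W_n$ interpolate $W_n$ linearly in $s$ between the multiples of $1/J$. Since $E\|W_n(s)-W_n(s')\|^2\le|s-s'|+C/n$, we have

$$|W_n-\bar W_n|_m=O_p(J^{-1/2}),\qquad\sup_s\|\bar W_n'(s)\|=O_p(J^2).$$

Integration by parts and (9.2) give $\langle R,P_J\bar W_n\rangle_m=\int\langle P_JY,\bar W_n'\rangle du=O_p(J^2e^{-J})$. Substituting in (2.7),

$$|Z_n-W_n|_m\le|P_J^\perp W_n|_m+O_p(J^{-1/2}).$$

By (7.4), $J_n^{1/2}|Z_n-W_n|_m^2\le(1-\eta)^{-1/2}\nu(g)+o_p(1)$. Let $\eta\downarrow0$ and combine this with (a). ∎

## 10. Proof of (4.1).

(a) Here $l$ is fixed, and constants may depend on it. In 8.A take $\lambda=\Lambda$ and $Q_0=-(1-u)$, and define $a$ by $a^p=D^{\Lambda^{-l}}$. Since $p+2=p\Lambda=(1+\beta)/\beta$, we have $a_l^{p+2}=D$. Thus $|g^*-g|\le Ma_l$.

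By (7.3) and (8.2c), $Q_N=\mathcal BY$ for some $R$ with $|R|_m\le Ca^{-p}$. Parts (a) and (b) of (8.2) give $G(R;g^*)\le Ca^{-p}D$. Therefore

$$G(R;h)\le G(R;g^*)+|R|_m\,d_F(h,g^*)\le Ca^{-p}D.$$

The polynomial $Q_{2l}(u,\cdot)$ has leading coefficient $-(1-u)/(2l)!$. On the segment from $b_l(u)$ to $\theta\in K$, its modulus is largest at $\theta$. Chebyshev's lower bound for monic polynomials gives

$$|Q_{2l}(u,\theta)|\ge c(1-u)|\theta-b_l(u)|^{2l}.$$

By (8.2a), then, $\int(1-u)(h-b_l)^{2l}du\le CG(R;h)\le Ca^{-p}D$. Finally, $|b_l-g|^{2l}\le C\prod_{k\le l}a_k^2=Ca^{-p}D$. Hence $V_l(h)\le Ca^{-p}D=CD^{1-\Lambda^{-l}}$.

(b) Let $\Omega>0$ be the supremum. The upper bound follows from (a), with $g^*=g$ and orders increasing to $\beta$.

For the lower bound, let $\mathcal S$ be the closure in $L_m\times\mathbb R$ of $\{(Fh-Fg,V_l(h)):h\in\Gamma\}$. Alternating two functions on ever finer cells shows that $\mathcal S$ is convex. It contains $(0,0)$ and misses the open convex set $\{(x,v):|x|_m<D,\ v>\Omega\}$.

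By separation there is a nonzero pair $(R,\alpha)$, with $\alpha\ge0$, such that

$$\langle R,x\rangle_m+\alpha v\le\alpha\Omega-D|R|_m\qquad\text{on }\mathcal S.$$

Evaluation at $(0,0)$ gives $D|R|_m\le\alpha\Omega$, so $\alpha>0$. Normalize to $\alpha=D/\Omega$. Then $|R|_m\le1$, and

$$\langle R,Fh-Fg\rangle_m+(D/\Omega)V_l(h)\le D\qquad\text{for all }h\in\Gamma.$$

In particular $G(R;g)\le D$, so (8.4) applies. Take $h=g+r$, where $r=D^s$ and $s=\gamma_{2l}-\gamma_{2l+1}>0$. This gives

$$\frac{D}{2\Omega}\,r^{2l}\le D+\sum_{j\ge1}\epsilon_jr^j.$$

By convexity, $\gamma_j+js\ge\gamma_{2l}+2ls$ for all $j\ge0$. Use (8.4) for the finitely many $j$ with $js\le\gamma_{2l}+2ls$, and $\epsilon_j\le1$ for the rest. The right side is then at most $D^{\gamma_{2l}-o(1)}r^{2l}$. Thus $\Omega\ge D^{1-\Lambda^{-l}+o(1)}$. ∎

## 11. Extensions.

(11A) *Testing.* The statistic $n\min_{h\in\Gamma_n}|\hat F_n-Fh|_m^2=|Z_n-W_n|_m^2$ measures lack of fit of the regression model. Under (2.1), if $g$ is nowhere $H^1$, it tends to zero in probability, and hence does so under every contiguous alternative. A test with a fixed positive critical value then has limiting power zero against all such alternatives.

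(11B) *What is not proved.* Propositions (3.4) and (4.1) use the normal model and the compactness of $K$, and we do not claim them for other errors or weights. Proposition (4.1b) is sharp for balls in $d_F$. It does not show that $\hat g_n$ itself attains the worst error in such a ball.
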